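# Off-Policy Evaluation with a Surrogate Policy: A Short Proof of Error Reduction via Orthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a policy is evaluated from logged bandit feedback, Inverse Propensity Scoring (IPS) can be improved by replacing the known logging policy with its maximum likelihood fit. Xie, Liu, Liu, Wang, Zhou and Peng (2018) quantified this effect by a nonasymptotic formula for the mean squared error of the resulting estimator, MLIPS. Their proof expands the estimator and the likelihood equation separately and substitutes one expansion into the other. In this work, we prove their theorem, under their hypotheses, from one Taylor expansion of one real-valued function. The function is the IPS error minus its projection onto the score. This orthogonalization is classical in asymptotic statistics. Here it makes any expansion of the fitted parameter unnecessary, and it gives bounds on the bias and the remainder with explicit constants.

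# 1 Introduction

Recommendation and advertising systems record the contexts they meet, the actions they take and the rewards that follow. Off-policy evaluation uses these records to estimate the value of a policy that has not been deployed. The basic estimator, IPS, weights each reward by the ratio of the target policy to the logging policy. It is unbiased, but its variance can be large.

Fitting the denominator to the same data can lower the variance, even when the true denominator is known. For limiting variances, this was studied by Pierce [8], Robins, Mark and Newey [9], Henmi and Eguchi [4] and Lok [6], and in importance sampling by Henmi, Yoshida and Eguchi [5]. A limiting variance does not control the mean squared error at a finite sample size. Xie et al. [11, Theorem 3.9] gave such control for general parametric logging policies. Later finite-sample work includes a high-probability decomposition for logistic propensities [10] and a mean squared error expansion for Markov decision processes with bounded rewards and weights [12].

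In this paper, we give a short and self-contained proof of the theorem of [11]. Before expanding anything, we subtract a fixed linear combination of the empirical scores from the estimator. This changes nothing at the fitted parameter, where the scores sum to zero, and it cancels the expected gradient at the true parameter.

The device is not ours. Projecting out a nuisance score is Neyman's orthogonalization [7] (see [1, §3]). The closest precedent is Lok [6, §5.3], who replaces the estimating equations without changing the estimator in her study of limiting variances. The link between solved score equations and efficient weighting is also explained in [3]. Our contribution is to obtain the whole nonasymptotic theorem from this device through a single pointwise inequality.

# 2 Off-Policy Evaluation from Logged Bandit Feedback

We define the two estimators and recall how they have been compared.

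## 2.1 Inverse Propensity Scoring

Write $z=(a,x)$ for an action-context pair and $r(z)$ for its reward. The log $z_1,\dots,z_n$ is drawn independently from $\mu(z;\beta^*)$, where $\mu(z;\beta)=\lambda(x)\mu(a\,|\,x;\beta)$, $\lambda$ is the context distribution and $\beta\in\mathbb R^d$. The target policy has joint density $\pi(z)=\lambda(x)\pi(a\,|\,x)$ and value $V=\mathbb E_\pi[r]$. Let $\mathbb E$ be the expectation under $\beta^*$, let $\mathbb E_n$ be the average over the log, and let $\widehat\beta$ be the maximum likelihood estimator. The IPS and MLIPS estimators are

$$\widetilde V=\mathbb E_n\Big[\frac{\pi(z)\,r(z)}{\mu(z;\beta^*)}\Big],\qquad \widehat V=\mathbb E_n\Big[\frac{\pi(z)\,r(z)}{\mu(z;\widehat\beta)}\Big].$$

We keep the standing conventions implicit in [11]. The densities $\mu(\cdot\,;\beta)$ are positive on a common support containing that of $\pi$, and are three times continuously differentiable in $\beta$. The estimator $\widehat\beta$ exists, and $\sigma_n^2=\mathbb E[(\widetilde V-V)^2]$ is finite.

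## 2.2 Mean Squared Error Reduction by Substitution

The usual argument expands $\widehat V$ in $\widehat\beta-\beta^*$, solves for $\widehat\beta-\beta^*$ from an expansion of the likelihood equation, and substitutes. A recent first-order account is [2, Appendix F]. In [11] the two expansions are Lemmas A.1 and A.2. The substituted expression is squared, and its cross term is split into two parts that are estimated by different methods.

# 3 Error Reduction via Orthogonalization

We state the theorem of [11] with an explicit remainder, and then compare the two proofs.

## 3.1 Theoretical Analysis

We suppress the argument $z$. The symbol $\nabla$ denotes differentiation in $\beta$, and $\|\cdot\|$ is the Euclidean or spectral norm.

**Definition 3.1** (Score, Deviation and Projection)**.** Let

$$S(\beta)=\nabla\log\mu(z;\beta),\qquad D(\beta)=\frac{\pi(z)\,r(z)}{\mu(z;\beta)}-V.$$

When the parameter is omitted, functions and their derivatives are evaluated at $\beta^*$. The Fisher information is $I=-\mathbb E[\nabla S]$, and $\Pi=\mathbb E[DS]^\top I^{-1}S$.

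We have $\mathbb E[D]=0$. As in [11, (A.10), (A.13), (C.1)], the model is taken to be regular, so that the usual likelihood identities hold:

$$\mathbb E[S]=0,\qquad \mathbb E[SS^\top]=I,\qquad \mathbb E_n[S(\widehat\beta)]=0. \tag{3.1}$$

The next two assumptions are Assumptions 3.3 and 3.4 of [11], with their implied constants absorbed into $\kappa,\zeta_{\rm DG},\zeta_{\rm DH},\zeta_{\rm ST}$. These are positive numbers that do not depend on $n$.

**Assumption 3.2** (Nonsingular Information)**.** The matrix $I$ is invertible and $\|I^{-1}\|\le\kappa$.

**Assumption 3.3** (Smoothness)**.** For all $\beta$ and all unit vectors $v$,

$$\|\mathbb E[\nabla D]\|\le\zeta_{\rm DG},\qquad \|\mathbb E[\nabla^2D(\beta)]\|\le\zeta_{\rm DH},\qquad \|\mathbb E[\nabla^2S(\beta)(v,v,\cdot)]\|\le\zeta_{\rm ST}.$$

One random variable records the six concentration events of [11].

**Definition 3.4** (Sampling Error)**.** With $\Delta=\mathbb E_n-\mathbb E$, let $T$ be the largest of $\|\widehat\beta-\beta^*\|$ and

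$$\|\Delta S\|,\quad \|\Delta\nabla S\|,\quad \sup_{\beta,\,\|v\|=1}\|\Delta\nabla^2S(\beta)(v,v,\cdot)\|,\quad \|\Delta\nabla D\|,\quad \sup_\beta\|\Delta\nabla^2D(\beta)\|. \tag{3.2}$$

**Condition 3.5** (Tail Behavior)**.** We have $\mathbb P(T>t)\le f(t)$ for a function $f$, depending on $n$, that decreases to zero. For integers $k\ge1$, the moments $m_k=\int_0^\infty t^k\,|\mathrm df(t)|$ are finite, are nonincreasing in $k$, and tend to zero as $n\to\infty$.

This is Condition 3.8 of [11], required only when all six thresholds equal $t$. Our $m_k$ is the tail moment written there as $\int_0^\infty t^k\,\mathrm df(t)$. By Tonelli's theorem,

$$\mathbb E[T^k]\le\int_0^\infty kt^{k-1}f(t)\,\mathrm dt=m_k. \tag{3.3}$$

Finally, put

$$K=\zeta_{\rm DG}(\zeta_{\rm ST}+1)+\zeta_{\rm DH},\qquad L=\tfrac12\big(3+\zeta_{\rm DH}+\kappa\,\zeta_{\rm DG}(3+\zeta_{\rm ST})\big).$$

**Theorem 3.6** (Mean Squared Error Reduction)**.** Suppose that Assumptions 3.2 and 3.3 and Condition 3.5 hold. Then $|\mathbb E[\widehat V]-V|\le Lm_2$, so $\widehat V$ is asymptotically unbiased. Moreover,

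$$\mathbb E\big[(\widehat V-V)^2\big]=\mathbb E\big[(\widetilde V-V)^2\big]-\Big(\frac{\mathrm{Var}(\Pi)}{n}-\xi(n)\Big), \tag{3.4}$$

where

$$|\xi(n)|\le 2\sigma_nL\sqrt{m_4}+L^2m_4. \tag{3.5}$$

In particular,

$$\xi(n)=\sigma_n\cdot O\big(K\sqrt{m_4}\big)+O\big(\zeta_{\rm DG}K\,m_3\big). \tag{3.6}$$

*Proof.* The complete argument is in §A. □

Asymptotic unbiasedness, (3.4) and (3.6) together are Theorem 3.9 of [11].

## 3.2 Further Considerations

**What is simpler.** Three parts of the original argument disappear.

1. We never solve for $\widehat\beta-\beta^*$, so there is no vector-valued expansion and no substitution.
2. The cross term takes one application of the Cauchy–Schwarz inequality, in place of (A.19)–(A.26) of [11]. As a result, §A does not use the first entry of (3.2).
3. The remainder is bounded pointwise in terms of $T$, so there is no conditioning on concentration events.

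Of the monotonicity in Condition 3.5, §A uses only $m_6\le m_4\le m_3\le m_2$.

**Gaussian tails.** Replace Condition 3.5 by the bound $\mathbb P(T>t)\le Ce^{d-nt^2}$ considered in [11, §D], where $C\ge1$ and $d\le n$. Suppose that $C$, $\kappa$, the $\zeta$'s and $\mathbb E[D^2]$ are bounded uniformly in $d$. Then $nT^2$ is stochastically dominated by $d+\log C$ plus a standard exponential variable, so $\mathbb E[T^k]=O((d/n)^{k/2})$. Inserting this into (A.2) and (A.4) gives

$$\xi(n)=O\big(d/n^{3/2}+d^2/n^2\big).$$

This is $o(1/n)$ once $n\gg d^2$, the threshold found for logistic propensities in [10]. The bound $O((d/n)^{3/2})$ in [11, §D] requires $n\gg d^3$.

**Implied constants.** As in [11], the $\zeta$'s are held fixed in (3.6). The following supplement shows that the implied constants are also uniform in them, apart from one unavoidable restriction. It is not needed for Theorem 3.6.

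**Proposition 3.7** (Uniformity of Constants)**.** Under the hypotheses of Theorem 3.6, the bound (3.6) holds for every $n$ with constants depending only on $\kappa$ and a positive lower bound for $\zeta_{\rm DG}$. The dependence on this lower bound cannot be removed.

*Proof.* This is shown in §B. □

# 4 Conclusion

The error of MLIPS is the sample mean of an orthogonal residual, evaluated at the fitted parameter. The expected gradient of this residual vanishes, so moving to the true parameter costs only a second-order term. At the true parameter, the Pythagorean theorem gives the reduction $\mathrm{Var}(\Pi)/n$.

# A Proof of Theorem 3.6

*Proof.* Let $w=I^{-1}\mathbb E[DS]$. Since $I=\mathbb E[SS^\top]$, the variable $\Pi=w^\top S$ is the orthogonal projection of $D$ onto the span of the coordinates of $S$. Define

$$H(\beta)=\mathbb E_n\big[D(\beta)-w^\top S(\beta)\big],\qquad R=H(\widehat\beta)-H(\beta^*).$$

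The empirical score vanishes at $\widehat\beta$, so

$$\widehat V-V=H(\widehat\beta)=H(\beta^*)+R. \tag{A.1}$$

**The term $H(\beta^*)$.** This is the average of $n$ independent copies of the centered variable $D-\Pi$. It has mean zero, and by the Pythagorean theorem

$$\mathbb E\big[H(\beta^*)^2\big]=\frac{\mathbb E[D^2]-\mathbb E[\Pi^2]}{n}=\sigma_n^2-\frac{\mathrm{Var}(\Pi)}{n}\le\sigma_n^2 .$$

**The term $R$.** Differentiating $1/\mu$ gives $\nabla D=-(D+V)S$, and hence $\mathbb E[\nabla D]=-Iw$. Therefore $\|w\|\le\kappa\zeta_{\rm DG}$ and $\mathbb E[\nabla H(\beta^*)]=-Iw+Iw=0$. By Definition 3.4 and Assumption 3.3, for all $\beta$ and all unit vectors $v$,

$$\|\nabla H(\beta^*)\|\le(1+\|w\|)\,T,\qquad |v^\top\nabla^2H(\beta)\,v|\le\zeta_{\rm DH}+T+\|w\|(\zeta_{\rm ST}+T).$$

Since $\|\widehat\beta-\beta^*\|\le T$, Taylor's theorem on the segment from $\beta^*$ to $\widehat\beta$ yields

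$$|R|\le(1+\|w\|)\,T^2+\tfrac12\big(\zeta_{\rm DH}+T+\|w\|(\zeta_{\rm ST}+T)\big)\,T^2. \tag{A.2}$$

The coefficients of $T^2$ and $T^3$ here sum to at most $L$. By (3.3), Minkowski's inequality, $m_3\le m_2$ and $m_6\le m_4$,

$$\mathbb E|R|\le Lm_2,\qquad \big(\mathbb E[R^2]\big)^{1/2}\le L\sqrt{m_4}. \tag{A.3}$$

**Combining the terms.** Taking expectations in (A.1) gives $|\mathbb E[\widehat V]-V|\le Lm_2$. Squaring (A.1) and taking expectations gives (3.4) with

$$\xi(n)=2\,\mathbb E[H(\beta^*)R]+\mathbb E[R^2],\qquad |\xi(n)|\le2\sigma_n\big(\mathbb E[R^2]\big)^{1/2}+\mathbb E[R^2], \tag{A.4}$$

where the bound is the Cauchy–Schwarz inequality. With (A.3) this proves (3.5). Finally, (3.6) follows because $m_4\le m_3$ and $L,K,\zeta_{\rm DG}$ are positive constants. □

# B Proof of Proposition 3.7

*Proof.* **Upper bound.** Write $C_\kappa$ for constants depending only on $\kappa$. Condition 3.5 gives $\mathbb E[T^k]\le m_1$ for every $k\ge1$. Thus $T\le1$ almost surely, and (A.2) gives $|R|\le LT^2$. We claim that also

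$$|R|\le C_\kappa(1+\zeta_{\rm DG})\,T\quad\text{almost surely.} \tag{B.1}$$

Multiplying the two bounds gives $\mathbb E[R^2]\le C_\kappa(1+\zeta_{\rm DG})Lm_3$. Since $L\le C_\kappa(1+K)$ and $K\ge\zeta_{\rm DG}$, the first assertion then follows from (A.3) and (A.4).

To prove (B.1), note that if a real random variable exceeds $1$ with positive probability, then so does the average of $n$ independent copies. Apply this to linear functionals defining the norms in (3.2), with $\beta$ and the unit vectors in countable dense sets. By continuity, we obtain a set $Z$ of observations, of probability one, with two properties. First, $\|\nabla D\|\le1+\zeta_{\rm DG}$ on $Z$. Second, each of the five functions to which $\Delta$ is applied in (3.2) differs by at most $2$ in norm between any two points of $Z$.

Fix $\delta\in\mathbb R^d$ with $\|\delta\|\le1$, and consider the functions of $z$

$$\ell=\log\frac{\mu(z;\beta^*+\delta)}{\mu(z;\beta^*)},\qquad q=D(\beta^*+\delta)-D=(D+V)(e^{-\ell}-1).$$

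For $z,z'\in Z$, Taylor's theorem gives

$$|\ell(z)-\ell(z')|\le4\|\delta\|,\qquad |q(z)-q(z')|\le3\|\delta\|.$$

Since $\mathbb E[e^\ell]=1$, the function $\ell$ takes both a nonnegative and a nonpositive value on $Z$. Hence $|\ell|\le4\|\delta\|$ and $|e^{-\ell}-1|\le e^4\|\delta\|$ on $Z$.

Since $\mathbb E\|S\|^2=\operatorname{tr}I\ge1/\kappa$, some $z_0\in Z$ has $\|S\|\ge\kappa^{-1/2}$. At this point $\nabla D=-(D+V)S$ gives $|D+V|\le\sqrt\kappa\,(1+\zeta_{\rm DG})$. Comparing every point of $Z$ with $z_0$, we get

$$|q|\le\big(3+e^4\sqrt\kappa\,(1+\zeta_{\rm DG})\big)\|\delta\|\quad\text{on }Z.$$

For $\delta=\widehat\beta-\beta^*$ we have $R=\mathbb E_n[q]+w^\top\mathbb E_n[S]$, and the last term is at most $\kappa\zeta_{\rm DG}T$ in absolute value. This proves (B.1).

**Necessity of the lower bound.** Take a single context, actions $a=\pm1$, reward $r\equiv1$, a uniform target policy, and

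$$\mu(a;\beta)=\tfrac12(1+\varepsilon a\sin2\beta),\qquad \beta^*=0,$$

where $\varepsilon>0$ is small and fixed. Then $I=4\varepsilon^2$, $D=0$ and $\mathbb E[\nabla D]=0$, so $\sigma_n=0$ and $\Pi=0$. Let $\bar a=\mathbb E_n[a]$, and let $u$ be $\bar a/\varepsilon$ clipped to $[-1,1]$. The likelihood is maximized at $\widehat\beta=\frac12\arcsin u$.

Every function $g$ of $a$ satisfies $\Delta g=\bar a\,(g(1)-g(-1))/2$, and the five functions in (3.2) are $O(\varepsilon)$ uniformly in $\beta$. For small $\varepsilon$ it follows that $T\le\min\{1,|\bar a|/\varepsilon\}$. Thus Condition 3.5 holds with $f(t)=\mathbb P(T>t)$. Assumption 3.3 holds with $\zeta_{\rm DH}=\zeta_{\rm ST}=1$ and any $\zeta_{\rm DG}>0$.

If all logged actions equal $1$, then $\widehat V=1/(1+\varepsilon)\ne V$. Hence $\xi(n)=\mathbb E[(\widehat V-V)^2]>0$ for every $n$. If the constants in (3.6) were independent of $\zeta_{\rm DG}$, letting $\zeta_{\rm DG}\to0$ would force $\xi(n)=0$, a contradiction. □
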